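# Restoring the Shapley value in roll calls with non-exchangeable votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When voters are called in uniformly random order, independently of their votes, pivot probabilities equal the Shapley value in all simple games exactly if the votes are exchangeable. We ask whether a chair who knows the vote distribution can offset a lack of exchangeability by choosing the order, with one rule for all games. This is possible for every distribution sufficiently close to independent votes with a common yes-probability $x\in(1/2,1)$. If one of $n$ independent voters departs from $x$, the largest departure that can be offset in both directions is of order $\sqrt n\,(x/(2-x))^n$ when the order is drawn in advance, $1/n$ when it may react to the votes already cast, and $\sqrt{\ln n/n}$ when the chair knows all votes. The first and third rates also hold for arbitrary relative perturbations of the joint distribution, where the second loses at most a factor $\sqrt n$. We characterize all distributions that a chair who knows the votes can offset.

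**Keywords:** Shapley value; Shapley-Shubik index; roll call model; random order values; voting power

**JEL codes:** C71; D70; D72

## 1 Introduction

A voter is *pivotal* in a roll call if the outcome is open when the voter is called and settled once the voter has answered. Shapley and Shubik (1954) described the value of Shapley (1953) as the probability of this event when the order is uniformly random and everybody says "yes". Mann and Shapley (1964) noted that independent votes with any common yes-probability give the same number. Felsenthal and Machover (1996) supplied a proof, and Hu (2006) extended the result to exchangeable votes (see also Kurz 2016). Kurz and Napel (2018) then showed that no other vote distribution yields the Shapley value in all games. Later work carried the model to non-binary votes (e.g., Kurz, Moyouwou and Touyem 2019).

These results treat all calling orders as equally likely. Yet the order is the part of a roll call that an institution can choose. Suppose two voters must both approve a proposal and do so independently with probabilities $0.6$ and $0.8$. Under the uniform order, the first is pivotal with probability $0.6$. If the chair instead starts with this voter three times out of four, the probability is $\frac34\cdot0.4+\frac14\cdot0.8=\frac12$, which is the Shapley value. One asymmetry has cancelled the other.

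With $n$ voters, such a cancellation must hold in exponentially many linearly independent games at once. Our objective is to determine how much non-exchangeability it can absorb. We compare a *blind* chair, who draws the order in advance, an *adaptive* chair, who hears each vote before making the next call, and an *informed* chair, who knows all votes from the start.

For every $n$, even a blind chair can restore the Shapley value on a whole neighborhood of independent votes with common yes-probability $x\in(1/2,1)$. So the necessity of exchangeability depends on the uniform order. How fast the neighborhood shrinks with $n$ depends on what the chair knows. For a single voter who may deviate in either direction, we find the exact order of magnitude for all three chairs. For arbitrary perturbations, we find it for blind and informed chairs, and up to a factor $\sqrt n$ for adaptive ones. At $x=1/2$, only an informed chair has such a neighborhood.

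Non-uniform orders are familiar when all players cooperate. They give the random order values (Weber 1988), and those that yield the Shapley value are the min-wise independent distributions of Broder et al. (2000). To our knowledge, choosing the order to compensate for the votes has not been studied. It matters whenever credit or blame goes to the voter who settles a decision, because it shows when a procedure can make this attribution reflect the voting rule alone.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge2$, and write $A+i$ for $A\cup\{i\}$ and $A-i$ for $A\setminus\{i\}$. A *game* is a map $v\colon2^N\to\mathbb R$ with $v(\varnothing)=0$. It is *simple* if it is monotone, $\{0,1\}$-valued and has $v(N)=1$. For $T\neq\varnothing$, the *unanimity game* $u_T$ is the indicator of the supersets of $T$. With $a=|A|$, the Shapley value is
$$\varphi_i(v)=\sum_{A\subseteq N-i}w(A,i)\,[v(A+i)-v(A)],\qquad w(A,i)=\frac{a!\,(n-1-a)!}{n!}=\int_0^1t^a(1-t)^{n-1-a}\,dt. \tag{1}$$
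The integral form is due to Owen (1972).

A *roll call* $(\pi,S)$ consists of an ordering $\pi$ of $N$ and the set $S$ of supporters. Let $\mathcal Y_i$ and $\mathcal N_i$ be the supporters and the opponents called before $i$. As in Kurz and Napel (2018), the marginal contribution of $i$ is
$$M_i(v,\pi,S)=\begin{cases}v(\mathcal Y_i+i)-v(\mathcal Y_i)&\text{if }i\in S,\\ v(N\setminus\mathcal N_i)-v((N\setminus\mathcal N_i)-i)&\text{if }i\notin S.\end{cases}$$
In a simple game, this is the indicator of $i$ being pivotal.

A *calling rule* $Q$ assigns a distribution $Q(\cdot\mid S)$ over orderings to each $S\subseteq N$. We consider three nested classes.

- A *blind* rule does not depend on $S$.
- Under an *adaptive* rule, the probability that $\pi$ starts with any given players $i_1,\dots,i_k$ depends on $S$ only through $S\cap\{i_1,\dots,i_{k-1}\}$.
- An *informed* rule is unrestricted.

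Each class is compact and convex. Given a distribution $p$ of $S$, let $\varphi_i^{p,Q}(v)$ be the expectation of $M_i(v,\pi,S)$. We say that $Q$ *repairs* $p$ if $\varphi^{p,Q}(v)=\varphi(v)$ for all games $v$. The rule may thus depend on $p$ but not on $v$. The theorem of Kurz and Napel says that the uniform blind rule repairs $p$ if and only if $p(S)$ depends only on $|S|$.

Fix $x\in[1/2,1)$ and put $\bar x=1-x$. Let $p_x$ describe independent votes with yes-probability $x$, and let $p_{x,\delta}$ be the same except that player 1 says "yes" with probability $x+\delta$. For each class of rules we define two *tolerances*:

- $\delta_n$ is the supremum of all $\delta^*\in[0,\bar x)$ such that each $p_{x,\delta}$ with $|\delta|\le\delta^*$ is repaired by some rule in the class.
- $\varepsilon_n$ is the supremum of all $\varepsilon\in[0,1)$ such that each distribution $p$ with $|p(S)-p_x(S)|\le\varepsilon\,p_x(S)$ for all $S$ is repaired by some rule in the class.

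Superscripts $\mathrm{bl}$, $\mathrm{ad}$ and $\mathrm{in}$ indicate the class. Since $|p_{x,\delta}(S)/p_x(S)-1|\le|\delta|/\bar x$, each class satisfies
$$\bar x\,\varepsilon_n\le\delta_n. \tag{2}$$
Positive constants $c$ and $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $x$ and may change from line to line. We use Hoeffding's inequality and the normal approximation of the binomial distribution in its local and moderate deviation forms (Feller 1968, ch. VII).

Finally, regard each pair $(A,i)$ with $i\notin A$ as an *edge* from $A$ to $A+i$. Orderings are the paths from $\varnothing$ to $N$. The probabilities with which a random ordering uses the edges form a nonnegative *unit flow* from $\varnothing$ to $N$. By path decomposition, every such flow arises in this way (cf. Weber 1988; Fiorini 2004). The uniform ordering has flow $w$. A *circulation* is a real function on the edges with zero net outflow at every coalition. We write $\langle g,h\rangle=\sum_{A,i}g(A,i)h(A,i)$.

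## 3 Results

The *folded order* of a roll call lists the supporters in the order in which they are called, followed by the opponents in reverse order. For fair coin votes, this is a shelf shuffle with one shelf (Diaconis, Fulman and Holmes 2013). Let $f^{p,Q}$ be the flow of the folded order.

**Proposition 1.** *Rule $Q$ repairs $p$ if and only if $f^{p,Q}=w$. For this it suffices that $\varphi^{p,Q}$ and $\varphi$ agree on simple games.*

*Proof.* The predecessors of $i$ in the folded order are $\mathcal Y_i$ if $i\in S$, and $(N\setminus\mathcal N_i)-i$ otherwise. Hence $\varphi^{p,Q}$ is given by the first formula in (1) with $f^{p,Q}$ in place of $w$. In particular, $\varphi_i^{p,Q}(u_{T+i})=\sum_{T\subseteq A\subseteq N-i}f^{p,Q}(A,i)$ for $T\subseteq N-i$. These sums determine the flow by Möbius inversion. $\square$

To bound $\varepsilon_n$ from below, it is enough to know how far the chair can move the flow under $p_x$. Let $\mathcal B$ be the set of circulations $h$ with $|h|\le w$ on every edge, and put $\|g\|=\max_{h\in\mathcal B}\langle g,h\rangle$.

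**Lemma 1.** *Fix a class and $\eta\in(0,1]$. Suppose that for every edge function $g$, some rule $Q$ in the class satisfies $\langle g,f^{p_x,Q}-w\rangle\ge\eta\|g\|$. Then $\varepsilon_n\ge\eta/2$.*

*Proof.* The set $K_p=\{f^{p,Q}-w: Q\text{ in the class}\}$ is compact and convex. By the separation theorem, the hypothesis gives $\eta\mathcal B\subseteq K_{p_x}$.

Let $|p-p_x|\le\frac\eta2p_x$ and let $g$ be arbitrary. Choose $h\in\mathcal B$ with $\langle g,h\rangle=\|g\|$, and a rule $Q$ in the class with $f^{p_x,Q}=w+\eta h\le2w$. The circulation $f^{p,Q}-f^{p_x,Q}$ is at most $\frac\eta2f^{p_x,Q}\le\eta w$ in absolute value. So $\langle g,f^{p,Q}-w\rangle\ge\eta\|g\|-\eta\|g\|=0$. As $g$ was arbitrary, $0\in K_p$. $\square$

We begin with the blind chair.

**Proposition 2.** *Let $x>1/2$ and $\lambda=(2-x)/x$. Then $\varepsilon_n^{\mathrm{bl}}\ge c\sqrt n\,\lambda^{-n}$ and $\delta_n^{\mathrm{bl}}\le C\sqrt n\,\lambda^{-n}$ for all $n\ge2$.*

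*Proof.* For an affine map $\ell\colon\mathbb R\to\mathbb R$, the matrix
$$\begin{pmatrix}1-\ell(0)&1-\ell(1)\\ \ell(0)&\ell(1)\end{pmatrix}$$
sends $(1-t,t)^\top$ to $(1-\ell(t),\ell(t))^\top$. Identify the subsets of $N-i$ with $\{0,1\}^{n-1}$. Let $\Gamma_\ell$ act on an edge function $g$ by applying the $(n-1)$-fold tensor power of this matrix to each $g(\cdot,i)$ and multiplying by the slope of $\ell$. Then $\Gamma_\ell\Gamma_{\ell'}=\Gamma_{\ell\circ\ell'}$, and (1) gives
$$(\Gamma_\ell w)(A,i)=\int_{\ell(0)}^{\ell(1)}t^a(1-t)^{n-1-a}\,dt. \tag{3}$$

Write $\Gamma_+$ and $\Gamma_-$ for the operators of $\ell_+(t)=xt$ and $\ell_-(t)=1-\bar xt$. Consider a blind rule $Q$ whose calling order has flow $f_0$. Under $p_x$, each player called before $i$ precedes $i$ in the folded order independently with probability $x$. The players called after $i$ precede $i$ exactly if $i$ says "no". Hence
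$$f^{p_x,Q}=(\Gamma_+-\Gamma_-)f_0, \tag{4}$$
where the two terms correspond to the two possible votes of $i$.

We invert this operator. Put $\rho=\bar x/x<1$, so that $\lambda=1+2\rho$. For $k\ge0$, let $y_k=1-(-\rho)^k$ and $\ell_k(t)=y_k+(y_{k+1}-y_k)t$. Then $\ell_+\circ\ell_0$ is the identity, and $xy_{k+1}=1-\bar xy_k$ implies $\ell_+\circ\ell_{k+1}=\ell_-\circ\ell_k$. The slopes of the $\ell_k$ decay geometrically, so telescoping yields
$$(\Gamma_+-\omega\Gamma_-)^{-1}=\sum_{k\ge0}\omega^k\,\Gamma_{\ell_k}\qquad\text{for }0\le\omega\le1. \tag{5}$$

For the lower bound, let $\Gamma=\Gamma_+-\Gamma_-$. By (3), $\Gamma w=w$. By (4), $\Gamma$ maps unit flows to unit flows. Their differences span the circulations because $w>0$, so $\Gamma$ and $\Gamma^{-1}$ preserve circulations.

Let $h\in\mathcal B$. Consider the entries of the tensor power in rows of size $a$ and columns of size $b$. By symmetry, their absolute row sums are $\binom{n-1}b/\binom{n-1}a$ times their absolute column sums. This factor cancels the ratio of the corresponding weights $w$, and we obtain
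$$\frac{|(\Gamma_{\ell_k}h)(A,i)|}{w(A,i)}\le|y_{k+1}-y_k|\sum_{b=0}^{n-1}[z^a]\,\bigl(|1-y_{k+1}|+y_{k+1}z\bigr)^b\bigl(|1-y_k|+y_kz\bigr)^{n-1-b},$$
where $[z^a]$ extracts the coefficient of $z^a$.

One of $y_k,y_{k+1}$ lies in $[0,1]$, so the coefficients of its factor sum to one. The other lies in $(1,1+\rho]$. If its factor has exponent $j$, its coefficients are bounded by those of $(\rho+(1+\rho)z)^j$, which are at most $C\lambda^j/\sqrt{j+1}$. Summing over $j$ and $k$ gives $|\Gamma^{-1}h|\le C\lambda^nn^{-1/2}w$.

Thus, for $\eta=c\sqrt n\,\lambda^{-n}$ with $c$ small, $f_0=w+\eta\Gamma^{-1}h$ is a nonnegative unit flow. The corresponding blind rule has $f^{p_x,Q}=w+\eta h$, and Lemma 1 applies.

For the upper bound, we may assume that $n$ is large. Let a blind rule with flow $f_0$ repair $p_{x,\delta}$, where $\delta>0$. On the edges $(A,1)$, the argument for (4) gives
$$w=\frac{x+\delta}x\,(\Gamma_+-\omega\Gamma_-)f_0,\qquad\omega=\frac{x(\bar x-\delta)}{\bar x(x+\delta)}\le1-\delta.$$
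Choose $A\subseteq N-1$ with $n-1-a$ odd. Then $J_k=\int_{y_k}^1t^a(1-t)^{n-1-a}\,dt$ is nonnegative whichever side of $1$ the point $y_k$ is on. By (3) and (5),
$$0\le\frac{x+\delta}xf_0(A,1)=\sum_{k\ge0}\omega^k(J_k-J_{k+1})=J_0-(1-\omega)\sum_{k\ge1}\omega^{k-1}J_k\le J_0-\delta J_1.$$
We have $1/J_0=n\binom{n-1}a$. Substituting $t=1+\rho s\ge(1+\rho)s$ with $s\in[0,1]$ shows $J_1\ge\rho(1+\rho)^a\rho^{n-1-a}/n$. Therefore
$$\delta\rho\binom{n-1}a(1+\rho)^a\rho^{n-1-a}\le1.$$
For $a$ within distance $2$ of $(n-1)(1+\rho)/\lambda$, the left side is at least $c\,\delta\lambda^n/\sqrt n$. $\square$

For adaptive rules, independent votes must satisfy a simple necessary condition. In particular, if all voters lean towards "yes", their yes-probabilities can exceed the smallest one by a total of at most one, however large the assembly.

**Proposition 3.** *Suppose an adaptive rule repairs independent votes with yes-probabilities $x_1,\dots,x_n\in(0,1)$. Then no two of these lie strictly on opposite sides of $1/2$. If all exceed $1/2$, then*
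$$\sum_{j\ne i}\frac{x_j-x_i}{x_i+x_j-1}\le1\qquad\text{for all }i\in N. \tag{6}$$
*In particular, $\delta_n^{\mathrm{ad}}\le(2x-1)/n$ for $x>1/2$ and $n\ge3$.*

*Proof.* Each player's vote is independent of the history up to that player's call. Let $q_{ij}$ be the probability that $i$ is called before $j$. Player $i$'s pivot probability in $u_{\{i,j\}}$ is
$$q_{ij}(1-x_i)+(1-q_{ij})x_j=\tfrac12. \tag{7}$$
Equivalently, $q_{ij}(x_i-\frac12)=(1-q_{ij})(x_j-\frac12)$, which proves the first claim.

Let $Y=|\mathcal Y_i|$. By Proposition 1, player $i$ has exactly $k$ predecessors in the folded order with probability $1/n$, for $0\le k<n$. So $x_i\Pr(Y=k)\le1/n$. Adding an independent uniform variable on $[0,1]$ to $Y$ gives a nonnegative variable with density at most $1/(nx_i)$, whose mean is at least $nx_i/2$. Together with (7),
$$\frac{nx_i-1}2\le\mathbb E\,Y=\sum_{j\ne i}(1-q_{ij})x_j=\frac{n-1}2-(1-x_i)\sum_{j\ne i}q_{ij}.$$
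Hence $\sum_{j\ne i}q_{ij}\le n/2$. This is (6), because (7) gives $2q_{ij}-1=(x_j-x_i)/(x_i+x_j-1)$. For $p_{x,-\delta}$ with $0<\delta<x-\frac12$ and $i=1$, inequality (6) reads $\delta\le(2x-1)/n$. $\square$

The order $1/n$ is attained, so hearing the earlier votes enlarges the tolerance by an exponential factor.

**Proposition 4.** *Let $x>1/2$. Then $\delta_n^{\mathrm{ad}}\ge c/n$ and $\varepsilon_n^{\mathrm{ad}}\ge c\,n^{-3/2}$ for large $n$.*

*Proof.* Put $m=n-2$. Record $y$ "yes" and $z$ "no" votes, with $y+z\le m$, as the state $(a,b)=(y,m-z)$. Independent votes with yes-probability $x$ generate a walk from $(0,m)$ to the diagonal $a=b$. It steps from $(a,b)$ to $(a+1,b)$ or $(a,b-1)$, and it visits $(a,b)$ with probability
$$V(a,b)=\binom{a+m-b}a\,x^a\,\bar x^{\,m-b}.$$
For a function $\theta$ on the states and $0\le k\le m$, define
$$(\Lambda_\delta\theta)(k)=x(x+\delta)\sum_{b\ge k}V(k,b)\theta(k,b)-\bar x(\bar x-\delta)\sum_{a\le k}V(a,k)\theta(a,k).$$

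**Lemma 2.** *Let $x>1/2$, let $m$ be large, and let $|\delta|\le\frac12\min\{\bar x,2x-1\}$. Suppose $d\colon\{0,\dots,m\}\to[-1,1]$ satisfies $|d(k+1)-d(k)|\le m^{-1/2}$ for all $k<m$. Then $\Lambda_\delta\theta=d$ has a solution that vanishes on the diagonal, changes by at most $C$ along each step, and satisfies $|\theta|\le C\sqrt m$ and $|\theta(0,m)|\le C$.*

The appendix proves this lemma. We use it once for each bound.

*One deviating voter.* Let $\theta$ have the bounds in Lemma 2 and vanish on the diagonal. Put
$$\phi(a,b)=\frac{b-a+1}n+\delta\,\theta(a,b).$$
For $|\delta|\le c/n$, this function lies in $[0,1]$ and decreases along every step.

The chair draws a uniform $U\in[0,1]$ and calls players $2,\dots,n$ in uniformly random order, tracking the state of their votes. Player 1 is inserted at the first state with $\phi<U$, or last if there is no such state. This rule is adaptive. Given that the walk visits $(a,b)$, player 1 is called neither there nor earlier with probability $\phi(a,b)$.

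Let $Y=|\mathcal Y_1|$ and $Y'=n-1-|\mathcal N_1|$. For $0\le k\le m$,
$$\Pr(Y>k)=x\sum_{b\ge k}V(k,b)\phi(k,b),\qquad\Pr(Y'\le k)=\bar x\sum_{a\le k}V(a,k)\phi(a,k).$$
The number $R$ of predecessors of player 1 in the folded order is $Y$ if player 1 says "yes" and $Y'$ otherwise. So, under $p_{x,\delta}$,
$$\Pr(R>k)=(x+\delta)\Pr(Y>k)+(\bar x-\delta)\Pr(Y'>k)=\bar x-\delta+(\Lambda_\delta\phi)(k). \tag{8}$$

First take $\theta=0$, which gives the uniform calling order, and define $d(k)=\Pr(Y'>k)-\Pr(Y>k)$ for this rule. If also $\delta=0$, then $R$ is uniform by symmetry. Hence $Y$ and $Y'$ have point masses at most $1/(nx)$ and $1/(n\bar x)$, and $d$ meets the conditions of Lemma 2. For $\theta=0$ and general $\delta$, expression (8) equals $(n-1-k)/n-\delta\,d(k)$.

Now choose $\theta$ with $\Lambda_\delta\theta=d$. By linearity, (8) becomes $(n-1-k)/n$, so $R$ is uniform. The distribution of the folded order is also invariant under permutations of $2,\dots,n$. It is therefore uniform, and the rule repairs $p_{x,\delta}$.

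*Arbitrary perturbations.* We verify the hypothesis of Lemma 1. Given $g$ and distinct $i,j\notin A$, let
$$\kappa(A;i,j)=g(A,i)+g(A+i,j)-g(A,j)-g(A+j,i).$$
Let $\kappa_k$ be the average of $|\kappa(A;i,j)|$ over all such triples with $|A|=k$. We claim that
$$\|g\|\le n\sum_{k=0}^m\kappa_k. \tag{9}$$

This follows from an averaging argument familiar from coboundary expansion (cf. Linial and Meshulam 2006). Let $v(A)$ be the sum of $g$ along a path from $\varnothing$ to $A$, averaged over all such paths. Circulations are orthogonal to $(A,i)\mapsto v(A+i)-v(A)$, so
$$\|g\|\le\sum_{A,i}w(A,i)\,\bigl|v(A)+g(A,i)-v(A+i)\bigr|.$$
The difference on the right compares appending $i$ to a random ordering of $A$ with inserting $i$ at a random position. Moving $i$ to that position by adjacent transpositions costs at most one term $|\kappa(A';i,j)|$ for each size $|A'|<|A|$. If $(A,i)$ is uniform among the edges with given $|A|$, then each triple $(A',i,j)$ is uniform given $|A'|$. The edges with given $|A|$ have total weight one, and (9) follows.

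Consider next the following adaptive rule. Draw a uniform ordering and pair positions $t+1$ and $t+2$ for all $t\in\{0,\dots,m\}$ of one parity. On reaching a pair $\{i,j\}$, decide which of the two to call first. Let $A$ be the supporters so far, and let $B$ consist of all players other than $i$, $j$ and the opponents so far.

The decision affects only the edges of $i$ and $j$ in the folded order, and only if they vote alike. Under $p_x$, calling $i$ first rather than $j$ raises the expected sum of $g$ along the folded order by
$$\Delta_t=x^2\kappa(A;i,j)-\bar x^2\kappa(B;i,j).$$
Making the better choice gains $|\Delta_t|/2$ over the uniform rule. The pair $(|A|,|B|)$ is the state of the walk after $t$ steps. Given this state, each of the triples $(A,i,j)$ and $(B,i,j)$ is uniform. So the rule $Q$ with the better parity satisfies
$$\langle g,f^{p_x,Q}-w\rangle\ge\frac14\sum_{t=0}^m\mathbb E|\Delta_t|\ge\frac14\sum_{a\le b}V(a,b)\,\bigl|x^2\kappa_a-\bar x^2\kappa_b\bigr|. \tag{10}$$

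Lemma 2 with $\delta=0$ and $d\equiv1$ provides $\theta$ with $|\theta|\le C\sqrt n$ and
$$\sum_{k=0}^m\kappa_k=\sum_{a\le b}V(a,b)\,\theta(a,b)\,(x^2\kappa_a-\bar x^2\kappa_b).$$
Together with (9), this shows that (10) is at least $c\,n^{-3/2}\|g\|$. $\square$

For informed rules we can describe all distributions that admit a repair. For a family $\mathcal F$ of coalitions, let $\partial\mathcal F$ be the set of edges $(A,i)$ with $A\notin\mathcal F$ and $A+i\in\mathcal F$. Its total weight $w(\partial\mathcal F)$ is the expected number of times that a uniformly random ordering enters $\mathcal F$.

**Proposition 5.** *A distribution $p$ can be repaired by an informed rule if and only if*
$$p(\mathcal F)\le w(\partial\mathcal F)\qquad\text{for all }\mathcal F\subseteq2^N\setminus\{\varnothing\}. \tag{11}$$

*Proof.* The path of the folded order starts at $\varnothing$ and passes through $S$. It therefore enters $\mathcal F$ whenever $S\in\mathcal F$, and Proposition 1 gives necessity.

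Sufficiency is a supply and demand argument as in Gale (1957). Give the edges capacities $w$, take $\varnothing$ as the source, and join each $S$ to a new sink by an arc of capacity $p(S)$. The cut with $\mathcal F$ on the side of the sink has capacity $w(\partial\mathcal F)+1-p(\mathcal F)\ge1$. By the max-flow min-cut theorem, some flow saturates all new arcs.

Its restriction $f_1\le w$ to the edges decomposes into paths from $\varnothing$, with total weight $p(S)$ ending at $S$. The remainder $w-f_1\ge0$ decomposes into paths to $N$, with total weight $p(S)$ starting at $S$. Paths of length zero are allowed. Given $S$, draw one path of each kind in proportion to their weights. Call the supporters in the order of the first path, and then the opponents in the reverse order of the second. The folded order is the concatenation of the two paths, so its flow is $w$. $\square$

**Proposition 6.** *Let $x\ge1/2$. Then $\delta_n^{\mathrm{in}}\le C\sqrt{\ln n/n}$ and $\varepsilon_n^{\mathrm{in}}\ge c\sqrt{\ln n/n}$ for large $n$.*

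*Proof.* Let $k=\lceil xn+\sqrt{n\ln n}\rceil+1$ and $\mathcal F=\{S:1\in S,\ |S|\le k\}$. Then $w(\partial\mathcal F)=k/n$, and Hoeffding's inequality gives $p_{x,\delta}(\mathcal F)\ge(x+\delta)(1-n^{-2})$. So (11) implies the upper bound.

For the lower bound, take any $\mathcal F$ with $\varnothing\notin\mathcal F$ and put
$$\mu=p_x(\mathcal F),\qquad s=w(\partial\mathcal F)-\mu,\qquad\gamma=\frac{x\bar x}{10}\le\frac1{40},\qquad r=\sqrt{\frac{\gamma\ln n}n}.$$
If $|p-p_x|\le\varepsilon p_x$, then $p(\mathcal F)-\mu\le\varepsilon\min\{\mu,1-\mu\}\le2\varepsilon\mu(1-\mu)$. By Proposition 5, it suffices to show
$$s\ge c\,r\,\mu(1-\mu). \tag{12}$$
We may assume $s\le n^{-1/3}$, since (12) is immediate otherwise.

Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and let $S_t=\{j:U_j\le t\}$. Then $(S_t)$ traces the path of a uniform ordering, and $S_x$ has distribution $p_x$. Define
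$$I_i^+(t)=\Pr(S_t-i\notin\mathcal F,\ S_t+i\in\mathcal F),\qquad I_i^-(t)=\Pr(S_t-i\in\mathcal F,\ S_t+i\notin\mathcal F).$$
As in the Margulis-Russo formula, $\mu$ is the expected number of entries into $\mathcal F$ minus exits from $\mathcal F$ up to time $x$. So $s$ is the expected number of exits before $x$ plus entries after $x$:
$$s=\sum_{i\in N}\Bigl(\int_0^xI_i^-(t)\,dt+\int_x^1I_i^+(t)\,dt\Bigr). \tag{13}$$

Put $\psi(z)=z/\ln(e/z)$ and $\psi(0)=0$. The influence inequality of Talagrand (1994) for biased product measures (see also Cordero-Erausquin and Ledoux 2012, eq. (13)) states that every family $\mathcal F$ satisfies
$$\mu(1-\mu)\le C\sum_{i\in N}\psi\bigl(I_i^+(x)+I_i^-(x)\bigr).$$
Since $\psi$ is increasing and $\psi(z)\le4\psi(z/2)$ on $[0,1]$, the right side is at most $C\sum_i[\psi(I_i^+(x))+\psi(I_i^-(x))]$.

Let $I$ be any of the $2n$ functions $I_i^\pm$ with $I(x)>0$. In view of (13), it remains to show that the integral of $I$ over each of $[x-r,x]$ and $[x,x+r]$ is at least $c\,r\,\psi(I(x))$.

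*Case 1: $I(x)\le n^{-\gamma}$.* Let $H=\ln(e/I(x))\ge\gamma\ln n$. The size of $S_x-i$ differs from $x(n-1)$ by more than $\sqrt{nH}$ with probability at most $2e^{-2H}\le I(x)/2$. For a set $A\subseteq N-i$ whose size $a$ is within this distance, and for $|t-x|\le(nH)^{-1/2}$,
$$\ln\frac{\Pr(S_t-i=A)}{\Pr(S_x-i=A)}=\bigl(a-x(n-1)\bigr)\ln\frac{t\bar x}{x(1-t)}+O\bigl(n(t-x)^2\bigr)=O(1).$$
Hence $I(t)\ge c\,I(x)$ for these $t$. As $(nH)^{-1/2}\le r$ for large $n$, both integrals are at least
$$\frac{c\,I(x)}{\sqrt{nH}}=c\sqrt{H/n}\;\psi(I(x))\ge c\,r\,\psi(I(x)).$$

*Case 2: $I(x)>n^{-\gamma}$.* Let $E$ be the event that the path enters or leaves $\mathcal F$ between two coalitions with sizes in $[(x-2r)n,(x+2r)n]$. Such an edge is traversed before time $x$ if $|S_x|\ge(x+2r)n$, and after time $x$ if $|S_x|\le(x-2r)n$. Each of these two events is independent of the ordering and has probability $n^{-2\gamma/(x\bar x)+o(1)}\ge n^{-1/4}$. The interpretation of $s$ thus gives $\Pr(E)\le n^{1/4}s\le n^{-1/12}$.

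Moreover, $|S_{x-r}|\ge(x-2r)n$ and $|S_{x+r}|\le(x+2r)n$ except with probability $2n^{-2\gamma}$. So membership of $S_t$ in $\mathcal F$ is constant on $[x-r,x+r]$ except with probability $3n^{-2\gamma}$. Conditioning on $U_i>x+r$, and then on $U_i<x-r$, shows the same for $S_t-i$ and $S_t+i$, with exceptional probability $O(n^{-2\gamma})$.

Hence $I(t)\ge I(x)-O(n^{-2\gamma})\ge I(x)/2$ on $[x-r,x+r]$. Both integrals are at least $r\,I(x)/2\ge r\,\psi(I(x))/2$. $\square$

Combining Propositions 2–4 and 6 with (2) yields our main result. Its statement about blind and adaptive rules at $x=1/2$ follows from the first claim of Proposition 3, by moving two voters slightly in opposite directions.

**Theorem 1.** *Fix $x\in(1/2,1)$. For every $n\ge2$, all vote distributions in some neighborhood of $p_x$ can be repaired by blind rules. As $n\to\infty$,*
$$\delta_n^{\mathrm{bl}}\asymp\varepsilon_n^{\mathrm{bl}}\asymp\sqrt n\,\Bigl(\frac x{2-x}\Bigr)^n,\qquad\delta_n^{\mathrm{ad}}\asymp\frac1n,\qquad\delta_n^{\mathrm{in}}\asymp\varepsilon_n^{\mathrm{in}}\asymp\sqrt{\frac{\ln n}n},$$
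*and $c\,n^{-3/2}\le\varepsilon_n^{\mathrm{ad}}\le C/n$. For $x=1/2$, the informed rates are the same, while $\varepsilon_n^{\mathrm{bl}}=\varepsilon_n^{\mathrm{ad}}=0$ for all $n\ge2$.*

Interchanging "yes" and "no" reverses the folded order, and reversal preserves $w$. So the theorem also covers $x\in(0,1/2)$, with $1-x$ in place of $x$. We have not determined the exact order of $\varepsilon_n^{\mathrm{ad}}$, but the two bounds separate it from both the blind and the informed rate.

Exchangeable distributions form an $n$-dimensional subset of a simplex of dimension $2^n-1$. By Theorem 1, a mere lottery over orders extends the roll call interpretation to a set of full dimension. In large assemblies, however, a lottery offers very little room around $p_x$: at $x=2/3$, its tolerance roughly halves with each additional voter. Reacting to the votes already cast makes the tolerance polynomial, even when votes are independent and the early ones predict nothing about the later ones.

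These limits concern exact agreement with the Shapley value in all games at once. A chair who faces one known voting rule, or who accepts small errors, may have more room.

## Appendix

### Proof of Lemma 2

Write $\Lambda=\Lambda_\delta$, $\alpha=x(x+\delta)$ and $\beta=\bar x(\bar x-\delta)$. The numbers $\alpha$, $\beta$ and $\alpha-\beta=2x-1+\delta$ are bounded away from zero.

Let $L=\lfloor\sqrt{\bar xm}\rfloor$. For $0\le l\le L$, define the nodes $s_l=xm(l/L)^2$ and $t_l=m-\bar xm(l/L)^2$, so that
$$0=s_0<\dots<s_L=xm=t_L<\dots<t_0=m.$$
Adjacent nodes with indices $l$ and $l+1$ are between $2l+1$ and $C(l+1)$ apart.

Let $F_l$ be the piecewise linear function that equals one at $s_l$ and zero at all other nodes, restricted to $\{0,\dots,m\}$. Define $G_l$ likewise for $t_l$. Then $F_L=G_L$ and
$$\sum_{l\le L}F_l+\sum_{l<L}G_l\equiv1. \tag{14}$$

Write $\Sigma\xi$ for the sum of the values of a function $\xi$. We have $\Sigma F_l\asymp\Sigma G_l\asymp l+1$. Put $\hat F_l=F_l/\Sigma F_l$ and $\hat G_l=G_l/\Sigma G_l$. The four functions $\hat F_l$, $\hat G_l$, $d\hat F_l$ and $d\hat G_l$ have values $O((l+1)^{-1})$ and increments $O((l+1)^{-2})$. For the last two, this uses $m^{-1/2}=O((l+1)^{-1})$.

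Call a pair $(l,l')$ *admissible* if $|l-l'|\le2$ and $l+l'\le2L-2$. The support of $F_l$ then lies strictly to the left of that of $G_{l'}$. For such a pair, and for $\xi\in\{\hat F_l,d\hat F_l\}$ and $\zeta\in\{\hat G_{l'},d\hat G_{l'}\}$, define a *block of index $l$* by
$$[\xi,\zeta](a,b)=\frac{\xi(a)\,\zeta(b)}{V(a,b)}.$$
Blocks vanish on the diagonal and satisfy
$$\Lambda[\xi,\zeta]=\alpha\,(\Sigma\zeta)\,\xi-\beta\,(\Sigma\xi)\,\zeta. \tag{15}$$
We need two claims about them.

**Claim 1.** *A block of index $l$ has values $O((l+1)^{-1})$ and changes by $O((l+1)^{-2})$ along each step.*

*Proof.* Let $(a,b)$ be within one step of the support, and put $z=m-b$ and $\tau=m(l/L)^2$. Then $a=x\tau+O(l+1)$ and $z=\bar x\tau+O(l+1)$.

For bounded $l$, both $a$ and $z$ are bounded, so $1/V(a,b)=O(1)$ and the claim holds. For large $l$, we have $a+z\asymp l^2$ and $a-x(a+z)=O(l)$. The local normal approximation gives $1/V(a,b)=O(l)$. Along a step, $V$ is multiplied by $x(a+z+1)/(a+1)$ or by $\bar x(a+z+1)/(z+1)$, and both factors are $1+O(1/l)$. The claim now follows from the bounds on $\xi$ and $\zeta$. $\square$

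**Claim 2.** *Each of $d\hat F_l$ and $d\hat G_l$ is the image under $\Lambda$ of a linear combination of blocks of index at least $l-4$, with all coefficients $O(1)$.*

*Proof.* Abbreviate $B_{j,j'}=[\hat F_j,\hat G_{j'}]$ and $j^*=\min\{j,L-2\}$. By (15) and $\hat F_L=\hat G_L$,
$$\Lambda(B_{L,L-2}-B_{L-2,L-2}+B_{L-2,L})=(\alpha-\beta)\hat F_L.$$
For $j<L$, we also have
$$\Lambda(B_{j,j^*}-B_{j+1,j^*})=\alpha(\hat F_j-\hat F_{j+1}),\qquad\Lambda(B_{j^*,j+1}-B_{j^*,j})=\beta(\hat G_j-\hat G_{j+1}).$$
All pairs that occur are admissible. Summing over $l\le j<L$ represents $\hat F_l$ and $\hat G_l$ by blocks of index at least $l-2$. Each block is used a bounded number of times, so the coefficients are $O(1)$.

Finally, (15) gives
$$\alpha\,d\hat F_l=\Lambda[d\hat F_l,\hat G_{l^*}]+\beta\,\Sigma(d\hat F_l)\,\hat G_{l^*},\qquad\beta\,d\hat G_l=-\Lambda[\hat F_{l^*},d\hat G_l]+\alpha\,\Sigma(d\hat G_l)\,\hat F_{l^*}.$$
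Both sums $\Sigma(\cdot)$ lie in $[-1,1]$, and $l^*\ge l-2$. $\square$

By (14),
$$d=\sum_{l\le L}(\Sigma F_l)\,d\hat F_l+\sum_{l<L}(\Sigma G_l)\,d\hat G_l.$$
Claim 2 therefore yields a combination $\theta$ of blocks with $\Lambda\theta=d$, in which a block of index $j$ has coefficient $O\bigl(\sum_{l\le j+4}(l+1)\bigr)=O((j+1)^2)$.

Each state lies in the support of a bounded number of blocks. By Claim 1, $|\theta|=O(L)=O(\sqrt m)$, and $\theta$ changes by $O(1)$ along each step. Only blocks of index $0$ can be nonzero at $(0,m)$, so $\theta(0,m)=O(1)$. All blocks vanish on the diagonal, and so does $\theta$. $\square$

## References

Broder, A. Z., M. Charikar, A. M. Frieze and M. Mitzenmacher (2000). Min-wise independent permutations. *Journal of Computer and System Sciences* 60(3), 630–659.

Cordero-Erausquin, D. and M. Ledoux (2012). Hypercontractive measures, Talagrand's inequality, and influences. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2050. Berlin: Springer. arXiv:1105.4533.

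Diaconis, P., J. Fulman and S. Holmes (2013). Analysis of casino shelf shuffling machines. *Annals of Applied Probability* 23(4), 1692–1720.

Feller, W. (1968). *An Introduction to Probability Theory and Its Applications*, Volume 1, 3rd edition. New York: Wiley.

Felsenthal, D. S. and M. Machover (1996). Alternative forms of the Shapley value and the Shapley-Shubik index. *Public Choice* 87(3-4), 315–318.

Fiorini, S. (2004). A short proof of a theorem of Falmagne. *Journal of Mathematical Psychology* 48(1), 80–82.

Gale, D. (1957). A theorem on flows in networks. *Pacific Journal of Mathematics* 7(2), 1073–1082.

Hu, X. (2006). An asymmetric Shapley–Shubik power index. *International Journal of Game Theory* 34(2), 229–240.

Kurz, S. (2016). Generalized roll-call model for the Shapley-Shubik index. arXiv:1602.04331.

Kurz, S., I. Moyouwou and H. Touyem (2019). An axiomatization of the Shapley-Shubik index for interval decisions. arXiv:1907.01323.

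Kurz, S. and S. Napel (2018). The roll call interpretation of the Shapley value. *Economics Letters* 173, 108–112. arXiv:1808.02696.

Linial, N. and R. Meshulam (2006). Homological connectivity of random 2-complexes. *Combinatorica* 26(4), 475–487.

Mann, I. and L. S. Shapley (1964). The a priori voting strength of the Electoral College. In M. Shubik (Ed.), *Game Theory and Related Approaches to Social Behavior*, pp. 151–164.

Owen, G. (1972). Multilinear extensions of games. *Management Science* 18(5), 64–79.

Shapley, L. S. (1953). A value for $n$-person games. In H. W. Kuhn and A. W. Tucker (Eds.), *Contributions to the Theory of Games*, Volume II, pp. 307–317. Princeton, NJ: Princeton University Press.

Shapley, L. S. and M. Shubik (1954). A method for evaluating the distribution of power in a committee system. *American Political Science Review* 48(3), 787–792.

Talagrand, M. (1994). On Russo's approximate zero-one law. *Annals of Probability* 22(3), 1576–1587.

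Weber, R. J. (1988). Probabilistic values for games. In A. E. Roth (Ed.), *The Shapley Value*, pp. 101–119. Cambridge: Cambridge University Press.
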